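\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.5cm,right=2.5cm,top=3cm]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{An elementary proof of boundary controllability and cost estimates for a fourth order degenerate parabolic equation with a singular potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Galo-Mendoza's theorem on the null controllability, from the degenerate endpoint, of the equation $u_t+\A^2u=0$ on $(0,1)$. Here $\A$ has diffusion coefficient $x^\alpha$ with $0\le\alpha<2$, a drift, and a subcritical Hardy potential. Both cost estimates of the theorem are obtained with absolute constants. We cancel the modes one at a time, each by an average minus a difference quotient, which yields the control together with a stronger upper estimate. The lower estimate comes from testing the control against a finite sum of exponentials. The theory of entire functions of exponential type is not used.
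\end{abstract}

\section{Introduction and main results}

The purpose of this note is to simplify the proof of the main theorem of \cite{Galo}, which extends to fourth order the results of \cite{GaloLopez} on degenerate and singular heat equations. The proof in \cite{Galo} follows the moment method of Fattorini and Russell \cite{FR}. Its upper bound combines complex estimates for Bessel functions, the multiplier of Tenenbaum and Tucsnak \cite{TT}, and the Paley--Wiener theorem. Its lower bound rests on the representation of functions of exponential type in a half-plane. We keep the moment problem and replace these tools with two finite constructions in the time variable.

Let $T>0$, $0\le\alpha<2$, $\beta\in\R$ and
\begin{equation}\label{mucon}
\mu<\mu(\alpha+\beta):=\frac{(1-\alpha-\beta)^2}{4}.
\end{equation}
We work with the operator
\[
\A u:=-(x^\alpha u_x)_x-\beta x^{\alpha-1}u_x-\frac{\mu}{x^{2-\alpha}}u .
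\]
Put $\ell=0$ if $\alpha+\beta<1$ and $\ell=1$ if $\alpha+\beta>1$ (for $\alpha+\beta=1$ see Section~\ref{sec5}), and
\[
\kappa:=\frac{2-\alpha}{2},\quad
\nu:=\frac{\sqrt{\mu(\alpha+\beta)-\mu}}{\kappa},\quad
\gamma:=\frac{1-\alpha-\beta}{2}-\kappa\nu,\quad
\rho:=\bigl(\sqrt{\mu(\alpha+\beta)}+\kappa\nu\bigr)(1-\ell)+\ell .
\]
Thus $0<\kappa\le1$ and $\nu,\rho>0$. We write $j_1<j_2<\cdots$ for the positive zeros of the Bessel function $J_\nu$. For $r\in\{0,1\}$, the control system is
\begin{equation}\label{problem}
\left\{\begin{aligned}
&u_t+\A^2u=0 &&\text{in }(0,1)\times(0,T),\\
&\lim_{x\to0^+}x^{\ell-\gamma}\partial_x^\ell\A^ru=f(t),\qquad u(1,t)=0 &&\text{on }(0,T),\\
&\lim_{x\to0^+}x^{\ell(\alpha+\beta-1)/2}\A^{1-r}u=0,\qquad (x^{\alpha+\beta}u_x)_x(1,t)=0 &&\text{on }(0,T),\\
&u(x,0)=u_0(x) &&\text{on }(0,1).
\end{aligned}\right.
\end{equation}
The datum $u_0$ lies in $L^2_\beta:=L^2((0,1);x^\beta\mathrm{d}x)$, whose norm is $\|\cdot\|_\beta$. Solutions are understood in the weak sense of \cite{Galo}, recalled in Definition~\ref{defweak}. The cost of null controllability is
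\[
\K:=\sup_{\|u_0\|_\beta\le1}\ \inf\bigl\{\|f\|_{L^2(0,T)}:\ \text{the solution of \eqref{problem} satisfies }u(T)=0\bigr\}.
\]

The result to be proved is \cite[Theorem 1]{Galo}, with constants independent of all the parameters.

\begin{theorem}\label{main}
Let $T>0$, $0\le\alpha<2$, $\alpha+\beta\ne1$ and $r\in\{0,1\}$, and let $\mu$ satisfy \eqref{mucon}.
\begin{enumerate}
\item \textbf{Existence of a control.} Every $u_0\in L^2_\beta$ is steered to $u(T)=0$ by some $f\in L^2(0,T)$.
\item \textbf{Upper bound of the cost.} For every $\delta\in(0,1)$,
\[
\K\le\frac{4\,M\,T^{1/2}}{\kappa^{9/2-2r}\rho}\exp\Bigl(-\frac T2\kappa^4j_1^4\Bigr),
\]
where, with $q:=\sqrt{2+\sqrt2}$,
\[
M:=\Bigl(1+\frac{1}{(1-\delta)\kappa^2T}\Bigr)
\Bigl[\exp\Bigl(\frac{q}{\sqrt2\,\kappa}\Bigr)+\frac1{\delta^3}\exp\Bigl(\frac{3q}{(1-\delta)\kappa^2T}\Bigr)\Bigr]
\exp\Bigl(-\frac{(1-\delta)^{3/2}T^{3/2}}{8q(1+T)^{1/2}}\kappa^5j_1^4\Bigr).
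\]
\item \textbf{Lower bound of the cost.} Let $c_0:=2\bigl(1-\frac{\log5}{\pi}-\frac{\arctan2}{\pi}\bigr)$. For an absolute constant $c>0$,
\[
\K\ge\frac{c\,2^\nu\Gamma(\nu+1)\,|J_\nu'(j_1)|\,\e^{c_0j_2}}{(2T\kappa^{5-4r})^{1/2}\,\rho\,j_1^{\nu+2-2r}}
\exp\bigl(-(j_1^4+2j_2^4)\kappa^4T\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Under the same hypotheses we prove the stronger upper estimate
\begin{equation}\label{strong}
\K\le\frac{4}{\rho\,\kappa^{5/2-2r}\sqrt T}\exp\Bigl(\frac{2}{(\kappa^4T)^{1/3}}-\frac35\kappa^4j_1^4T\Bigr).
\end{equation}
The power $T^{-1/3}$ in the exponent is the one found by Lissy \cite{Lissy14} for eigenvalues growing like $k^4$.
\end{remark}

Several ideas used below come from earlier work. Repeated averaging is the Bray--Mandelbrojt construction of bump functions (see \cite[Section 1.3]{Hormander}). Lissy \cite{Lissy17} applied it to the moment method, and that paper is the closest to our upper bound. Obtaining a control by differentiating a cutoff function is the principle of the flatness approach \cite{MRR,Moyano}. Our simplification is to attach one average to each eigenvalue, with a length for which the triangle inequality already gives the required estimate. Lower bounds by finite exponential sums go back to G\"uichal \cite{Guichal}; see \cite{CMV} for degenerate equations. The sum we use is a classical M\"untz--Legendre polynomial \cite{BEZ} in $\e^{-t}$. The shift of the spectrum is taken from \cite{Galo} (compare \cite{CG}) and leads to the same product as there, which we estimate by Rayleigh's sums.

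Section~\ref{sec2} reduces the problem to moment equations, and Section~\ref{sec3} builds finite biorthogonal families. Theorem~\ref{main} is proved in Section~\ref{sec4}, and Section~\ref{sec5} covers $\alpha+\beta=1$. The classical facts (B1)--(B5) on Bessel functions that we need are stated in the Appendix.

\section{Functional setting and well-posedness}\label{sec2}

The map $w\mapsto\sqrt\kappa\,x^{(1-\alpha-\beta)/2}w(x^\kappa)$ is unitary from $L^2((0,1);y\,\mathrm{d}y)$ onto $L^2_\beta$, and it carries the expression $\kappa^2(-\partial_y^2-y^{-1}\partial_y+\nu^2y^{-2})$ to $\A$. By (B1), the functions
\[
\Phi_k(x):=\frac{\sqrt{2\kappa}}{|J_\nu'(j_k)|}\,x^{(1-\alpha-\beta)/2}J_\nu(j_kx^\kappa),\qquad k\ge1,
\]
form an orthonormal basis of $L^2_\beta$, and $\A\Phi_k=\lambda_k\Phi_k$ with $\lambda_k:=\kappa^2j_k^2$. For $s\in\R$, let $\HH^s$ be the Hilbert space of series $z=\sum z_k\Phi_k$ with $\sum\lambda_k^{2s}|z_k|^2<\infty$. We denote by $\langle\cdot,\cdot\rangle$ the duality between $\HH^{-s}$ and $\HH^s$, and set
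\[
S(t)z:=\sum_{k\ge1}\e^{-\lambda_k^2t}z_k\Phi_k,\qquad
\B z:=\lim_{x\to0^+}x^{\alpha+\beta+\gamma-\ell}\,\partial_x^{1-\ell}\A^{1-r}z ,
\]
the latter whenever the limit exists.

\begin{definition}[\cite{Galo}]\label{defweak}
Let $s>0$, $u_0\in\HH^{-s}$ and $f\in L^2(0,T)$. We call $u\in C([0,T];\HH^{-s})$ a weak solution of \eqref{problem} if
\begin{equation}\label{weak}
\langle u(\tau),z\rangle=\langle u_0,S(\tau)z\rangle+(-1)^{1-\ell}\int_0^\tau f(t)\,\B S(\tau-t)z\dd t
\qquad(0<\tau\le T,\ z\in\HH^s).
\end{equation}
\end{definition}

To compute $\B$, let $G(y):=2^\nu\Gamma(\nu+1)y^{-\nu}J_\nu(y)$. With $y=j_kx^\kappa$ we have
\begin{equation}\label{trace}
x^{\alpha+\beta+\gamma-\ell}\,\partial_x^{1-\ell}\Phi_k(x)=\frac{\sqrt{2\kappa}}{|G'(j_k)|}\bigl(\rho\,G(y)+(1-\ell)\kappa yG'(y)\bigr).
\end{equation}
Since $G(0)=1$,
\begin{equation}\label{bk}
b_k:=\B\Phi_k=\frac{\rho\sqrt{2\kappa}\,\lambda_k^{1-r}}{|G'(j_k)|}
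=\frac{(2\kappa^{5-4r})^{1/2}\rho\,j_k^{\nu+2-2r}}{2^\nu\Gamma(\nu+1)|J_\nu'(j_k)|}.
\end{equation}
By (B2) and (B3), the right side of \eqref{trace} grows at most polynomially in $k$, uniformly in $x\in(0,1)$. Hence, for $t>0$, the limit may be taken term by term: $\B S(t)z=\sum b_kz_k\e^{-\lambda_k^2t}$.

From now on, functions on $(0,T)$ are extended by zero, and $\widehat g(\zeta):=\int_0^\infty g(t)\e^{-\zeta t}\dd t$.

\begin{proposition}\label{wp}
Let $s>\max\{0,(\nu+1)/2-r\}$, $u_0=\sum a_k\Phi_k\in\HH^{-s}$ and $f\in L^2(0,T)$. Then \eqref{problem} has a unique weak solution. It vanishes at time $T$ if and only if $g(t):=(-1)^\ell f(T-t)$ satisfies
\begin{equation}\label{moments}
\widehat g(\lambda_k^2)=\frac{a_k}{b_k}\,\e^{-\lambda_k^2T}\qquad\text{for all }k\ge1.
\end{equation}
\end{proposition}

\begin{proof}
The choice $z=\Phi_k$ in \eqref{weak} forces the $k$th coefficient of $u(\tau)$ to be
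\[
u_k(\tau)=a_k\e^{-\lambda_k^2\tau}-(-1)^\ell b_k\int_0^\tau f(t)\e^{-\lambda_k^2(\tau-t)}\dd t .
\]
This function is continuous, and $b_k\int_0^\tau|f(t)|\e^{-\lambda_k^2(\tau-t)}\dd t\le b_k\lambda_k^{-1}\|f\|_{L^2}$. By (B3), $\lambda_k^{-2s}(b_k/\lambda_k)^2=O(k^{2\nu+1-4r-4s})$, which is summable. So $\sum u_k(\tau)\Phi_k$ converges in $\HH^{-s}$ uniformly in $\tau$, and it satisfies \eqref{weak} by Fubini's theorem. The equations $u_k(T)=0$ are exactly \eqref{moments}.
\end{proof}

\section{The finite biorthogonal families}\label{sec3}

Set
\[
R:=(\kappa^4T)^{-1/3},\qquad p_k:=\prod_{m\ne k}\Bigl|1-\frac{j_k^2}{j_m^2}\Bigr| .
\]
Since $j_m\ge(m-\frac12)\pi$ by (B3), the product for $\cosh$ and the partial fraction expansion of $\tanh$ give, for $a>0$,
\begin{equation}\label{cosh}
\prod_{m\ge1}\Bigl(1+\frac{a^2}{j_m^2}\Bigr)\le\cosh a\le\e^a,\qquad
\sum_{m\ge1}\frac1{a^2+j_m^2}\le\frac{\tanh a}{2a}\le\frac1{2a}.
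\end{equation}

\begin{lemma}\label{bio}
For $1\le k\le n$ there is a real function $\psi_{k,n}\in L^2(0,T)$ such that $\widehat\psi_{k,n}(\lambda_m^2)=\delta_{km}$ for $1\le m\le n$, and
\[
\|\psi_{k,n}\|_{L^2}\le\frac{4}{p_k\sqrt T}\exp\Bigl(2R+\frac25\lambda_k^2T\Bigr).
\]
\end{lemma}

\begin{proof}
Let $\eps_0:=T/16$, and $\eps_m:=2RT/(R^2+2j_m^2)$ for $m\ge1$. These lengths are chosen so that
\begin{equation}\label{eps}
1+\frac{2}{\eps_m\lambda_m^2}=\Bigl(1+\frac{R^2}{j_m^2}\Bigr)^2\quad(m\ge1),\qquad
\sum_{m\ge0}\eps_m\le\frac T{16}+\frac T{\sqrt2}<\frac45T .
\end{equation}
The identity follows from $\kappa^4T=R^{-3}$, and the inequality from \eqref{cosh} with $a=R/\sqrt2$.

For $m\ge1$ and $g\in L^2(\R)$ supported in an interval $[0,d]$, define
\[
(L_mg)(t):=\frac1{\eps_m}\int_0^{\eps_m}g(t-\tau)\dd\tau-\frac{g(t)-g(t-\eps_m)}{\eps_m\lambda_m^2}.
\]
Then $L_mg$ is supported in $[0,d+\eps_m]$, and
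\[
\|L_mg\|_{L^2}\le\Bigl(1+\frac2{\eps_m\lambda_m^2}\Bigr)\|g\|_{L^2},\qquad
\widehat{L_mg}(\zeta)=\Bigl(1-\frac{\zeta}{\lambda_m^2}\Bigr)h(\eps_m\zeta)\,\widehat g(\zeta)\quad(\zeta>0),
\]
where $h(x):=(1-\e^{-x})/x$. Note that $h(x)\ge\e^{-x/2}$ for $x>0$, because $\sinh(x/2)\ge x/2$.

Start from $\eps_0^{-1}\mathbf 1_{[0,\eps_0]}$, which has norm $4/\sqrt T$ and transform $h(\eps_0\zeta)$. Apply all the $L_m$ with $1\le m\le n$, $m\ne k$, and call the result $\phi$. By \eqref{cosh} and \eqref{eps}, $\phi$ is supported in $[0,T]$ and $\|\phi\|_{L^2}\le4\e^{2R}/\sqrt T$. Its transform vanishes at $\lambda_m^2$ for each of these $m$, while
\[
|\widehat\phi(\lambda_k^2)|\ge\exp\Bigl(-\frac{\lambda_k^2}{2}\sum_{m\ge0}\eps_m\Bigr)\prod_{m\le n,\ m\ne k}\Bigl|1-\frac{j_k^4}{j_m^4}\Bigr|
\ge\e^{-\frac25\lambda_k^2T}p_k .
\]
In the last step we used $|1-x^4|\ge|1-x^2|$ and the fact that the factors of $p_k$ with $m>n$ are less than $1$. Take $\psi_{k,n}:=\phi/\widehat\phi(\lambda_k^2)$.
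\end{proof}

\section{Proof of Theorem \ref{main}}\label{sec4}

\subsection{Existence of a control and upper estimate of the cost}

Differentiating the product in (B2) at $j_k$ gives $|G'(j_k)|=2p_k/j_k$. As in \cite{Galo}, this cancels the Bessel factor in \eqref{bk}:
\[
b_kp_k=\frac{\rho\,\kappa^{5/2-2r}}{\sqrt2}\,j_k^{3-2r}\ge\frac{\rho\,\kappa^{5/2-2r}}{\sqrt2}\,j_k .
\]
Let $u_0=\sum a_k\Phi_k\in L^2_\beta$. The function $g_n:=\sum_{k\le n}a_kb_k^{-1}\e^{-\lambda_k^2T}\psi_{k,n}$ solves the first $n$ equations in \eqref{moments}. By Lemma~\ref{bio}, the Cauchy--Schwarz inequality and $\sum j_k^{-2}\le\frac12$ (see (B4)),
\[
\|g_n\|_{L^2}\le\frac{4}{\sqrt T}\,\e^{2R-\frac35\lambda_1^2T}\sum_{k\ge1}\frac{|a_k|}{b_kp_k}
\le\frac{4\,\e^{2R-\frac35\lambda_1^2T}}{\rho\,\kappa^{5/2-2r}\sqrt T}\,\|u_0\|_\beta .
\]
A subsequence of $(g_n)$ converges weakly in $L^2(0,T)$. Its limit obeys the same bound and solves all of \eqref{moments}. This proves part 1 and \eqref{strong}.

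For part 2 we compare constants. The larger of two positive numbers dominates their weighted geometric means, and $q>1.8$, so
\[
\max\Bigl\{\frac q{\sqrt2\,\kappa},\frac{3q}{\kappa^2T}\Bigr\}
\ge\Bigl(\frac q{\sqrt2\,\kappa}\Bigr)^{2/3}\Bigl(\frac{3q}{\kappa^2T}\Bigr)^{1/3}
=\Bigl(\frac32\Bigr)^{1/3}qR\ge2R .
\]
As $\kappa\le1$ and $8q>10$, the three factors of $M$ are at least $1/T$, $\e^{2R}$ and $\e^{-\lambda_1^2T/10}$, respectively. Hence
\[
MT^{1/2}\e^{-\lambda_1^2T/2}\ge T^{-1/2}\e^{2R-\frac35\lambda_1^2T},
\]
and part 2 follows from \eqref{strong}, since $\kappa^{9/2}\le\kappa^{5/2}$.

\subsection{Lower estimate of the cost}

Take $u_0=\Phi_1$, let $f$ be any null control, and let $g$ be as in Proposition~\ref{wp}. Put $\sigma:=2\lambda_2^2+1/T$ and $x_k:=\lambda_k^2+\sigma$. For $n\ge2$, expand in partial fractions:
\[
\frac1{\zeta+x_1}\prod_{k=2}^n\frac{x_k-\zeta}{x_k+\zeta}=\sum_{k=1}^n\frac{d_k}{\zeta+x_k},
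\qquad d_1=\prod_{k=2}^n\frac{x_k+x_1}{x_k-x_1}.
\]
This rational function is the transform of $E(t):=\sum_{k\le n}d_k\e^{-x_kt}$. On the imaginary axis its modulus is $|\zeta+x_1|^{-1}$, so Plancherel's identity gives $\|E\|_{L^2(0,\infty)}^2=1/(2x_1)\le T$. By \eqref{moments} and the Cauchy--Schwarz inequality,
\[
\frac{d_1}{b_1}\,\e^{-\lambda_1^2T}=\int_0^Tg(t)\,\e^{\sigma t}E(t)\dd t\le\e^{\sigma T}\sqrt T\,\|f\|_{L^2}.
\]
Since $j_2>j_1>\nu$, for $k\ge2$ we have $x_k+x_1\ge\kappa^4(j_k^4+5\nu^4)$ and $0<x_k-x_1\le\kappa^4(j_k^4-\nu^4)$. Letting $n\to\infty$, we get
\begin{equation}\label{low}
\K\ge\frac{P}{\e\,b_1\sqrt T}\,\e^{-(\lambda_1^2+2\lambda_2^2)T},\qquad
P:=\prod_{k\ge2}\frac{j_k^4+5\nu^4}{j_k^4-\nu^4}.
\end{equation}
By \eqref{bk} and $P\ge1$, this is already part 3 with a constant depending on $\nu$. To make the constant absolute, it remains to show that $\log P\ge c_0j_2-C$ with $C$ absolute.

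We use the elementary inequality
\begin{equation}\label{elem}
\log\frac{1+5y^2}{1-y^2}\ge6y^2-\frac{10}3y^3,\qquad0\le y<1 .
\end{equation}
To check it, put $w=3y^2/(1+2y^2)$. Because $2m+1\le3^m$, the left side is
\[
2\sum_{m\ge0}\frac{w^{2m+1}}{2m+1}\ge\frac{2w}{1-w^2/3}
=6y^2-\frac{10}3y^3+\frac{2y^3\bigl[(5-9y+y^2)^2+3y^2(3-9y+8y^2)\bigr]}{15(1+4y^2+y^4)},
\]
and $3-9y+8y^2>0$ for all real $y$.

Now sum \eqref{elem} over $y=\nu^2/j_k^2$, $k\ge2$. The right side of \eqref{elem} is at most $6$ for the missing index $k=1$, so Rayleigh's sums (B4) give
\[
\log P\ge\frac{3\nu^4}{8(\nu+1)^2(\nu+2)}-\frac{5\nu^6}{48(\nu+1)^3(\nu+2)(\nu+3)}-6
\ge\frac38(\nu-4)-\frac5{48}\nu-6\ge\frac{13}{48}\nu-8 .
\]
Finally, $0<c_0<13/48$, because $83\pi/96<2.7162<\log5+\arctan2=2.7165\ldots<\pi$. Thus (B5) applies with $\theta=13/(48c_0)$ and gives $c_0j_2\le\frac{13}{48}\nu+C'$ with $C'$ absolute. Hence $\log P\ge c_0j_2-C'-8$, and the proof is complete. \hfill$\square$

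\begin{remark}
In \cite{Galo} the logarithm of the corresponding product is compared with an integral, and the gaps $j_{k+1}-j_k$ are then replaced by $\pi$. That step uses $j_{k+1}-j_k\le\pi$, which holds only for $\nu\le1/2$. The argument above applies to every $\nu>0$.
\end{remark}

\section{Comments on the case $\alpha+\beta=1$}\label{sec5}

Let $0\le\alpha<2$, $\alpha+\beta=1$ and $\mu<0$. In this case \cite[Section 5]{Galo} defines weak solutions by \eqref{weak} with $\ell=0$, and then $\rho=\kappa\nu=\sqrt{-\mu}$. Sections \ref{sec2}--\ref{sec4} apply without change. So the three conclusions of Theorem~\ref{main}, and \eqref{strong}, also hold here. This recovers the theorem stated in that section of \cite{Galo}.

\appendix
\section{Bessel functions}

Let $\nu>0$. The following facts are classical; section numbers refer to \cite{Watson}.

\begin{itemize}
\item[(B1)] $J_\nu$ solves $y^2w''+yw'+(y^2-\nu^2)w=0$, and its positive zeros are simple. The functions $\sqrt2\,J_\nu(j_ky)/|J_\nu'(j_k)|$ form an orthonormal basis of $L^2((0,1);y\,\mathrm{d}y)$ (Chapter XVIII, and \cite{Hochstadt}).

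\item[(B2)] The function $G(y)=2^\nu\Gamma(\nu+1)y^{-\nu}J_\nu(y)$ equals $\prod_{m\ge1}(1-y^2/j_m^2)$ (\S15.41). By Poisson's integral (\S3.3), $G$ and $G'$ are bounded on $\R$.

\item[(B3)] We have $j_1>\nu$ (\S15.3). The zeros increase with the order (\S15.6), so comparison with $J_{-1/2}$ gives $j_k\ge(k-\frac12)\pi$. For fixed $\nu$ and $k\to\infty$, $j_k\sim k\pi$ and $|J_\nu'(j_k)|\sim(2/(\pi j_k))^{1/2}$ (\S7.21, \S15.53).

\item[(B4)] Comparing the product in (B2) with the power series of $G$ gives Rayleigh's sums (\S15.51):
\[
\sum_{k\ge1}\frac1{j_k^2}=\frac1{4(\nu+1)},\quad
\sum_{k\ge1}\frac1{j_k^4}=\frac1{16(\nu+1)^2(\nu+2)},\quad
\sum_{k\ge1}\frac1{j_k^6}=\frac1{32(\nu+1)^3(\nu+2)(\nu+3)} .
\]

\item[(B5)] For every $\theta>1$ we have $j_2\le\theta\nu+2\pi/\omega$, where $\omega:=\sqrt{1-\theta^{-2}}$. Indeed, $w=\sqrt y\,J_\nu(y)$ solves $w''+\bigl(1-(\nu^2-\frac14)y^{-2}\bigr)w=0$, and the coefficient of $w$ exceeds $\omega^2$ for $y\ge\theta\nu$. By Sturm's comparison theorem, each open subinterval of $(\theta\nu,\infty)$ of length $\pi/\omega$ contains a zero.
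\end{itemize}

\begin{thebibliography}{99}

\bibitem{BEZ} P. Borwein, T. Erd\'elyi and J. Zhang, \emph{M\"untz systems and orthogonal M\"untz--Legendre polynomials}, Trans. Amer. Math. Soc. 342 (1994), 523--542.

\bibitem{CMV} P. Cannarsa, P. Martinez and J. Vancostenoble, \emph{The cost of controlling strongly degenerate parabolic equations}, arXiv:1801.01380.

\bibitem{CG} J.-M. Coron and S. Guerrero, \emph{Singular optimal control: a linear 1-D parabolic-hyperbolic example}, Asymptot. Anal. 44 (2005), 237--257.

\bibitem{FR} H. O. Fattorini and D. L. Russell, \emph{Exact controllability theorems for linear parabolic equations in one space dimension}, Arch. Rational Mech. Anal. 43 (1971), 272--292.

\bibitem{Galo} L. Galo-Mendoza, \emph{Boundary controllability for a fourth order degenerate parabolic equation with a singular potential}, arXiv preprint, March 2024.

\bibitem{GaloLopez} L. Galo-Mendoza and M. L\'opez-Garc\'ia, \emph{Boundary controllability for a 1D degenerate parabolic equation with drift and a singular potential}, Math. Control Relat. Fields 14 (2024).

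\bibitem{Guichal} E. N. G\"uichal, \emph{A lower bound of the norm of the control operator for the heat equation}, J. Math. Anal. Appl. 110 (1985), 519--527.

\bibitem{Hochstadt} H. Hochstadt, \emph{The mean convergence of Fourier--Bessel series}, SIAM Rev. 9 (1967), 211--218.

\bibitem{Hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, Classics in Mathematics, Springer, 2003.

\bibitem{Lissy14} P. Lissy, \emph{On the cost of fast controls for some families of dispersive or parabolic equations in one space dimension}, SIAM J. Control Optim. 52 (2014), 2651--2676.

\bibitem{Lissy17} P. Lissy, \emph{Construction of Gevrey functions with compact support using the Bray--Mandelbrojt iterative process and applications to the moment method in control theory}, Math. Control Relat. Fields 7 (2017), 21--40.

\bibitem{MRR} P. Martin, L. Rosier and P. Rouchon, \emph{Null controllability of one-dimensional parabolic equations by the flatness approach}, arXiv:1410.2588.

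\bibitem{Moyano} I. Moyano, \emph{Flatness for a strongly degenerate 1-D parabolic equation}, arXiv:1507.05582.

\bibitem{TT} G. Tenenbaum and M. Tucsnak, \emph{New blow-up rates for fast controls of Schr\"odinger and heat equations}, J. Differential Equations 243 (2007), 70--100.

\bibitem{Watson} G. N. Watson, \emph{A Treatise on the Theory of Bessel Functions}, 2nd ed., Cambridge University Press, 1944.

\end{thebibliography}
\end{document}
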